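\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,times,hyperref}
\usepackage[margin=30mm]{geometry}

\newtheorem{innerthm}{Theorem}
\newenvironment{thm}[1]{\renewcommand{\theinnerthm}{#1}\innerthm}{\endinnerthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Distributed Sparse Means Estimation under Worst-Case Noise:\\
The Limits of Sublinear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the support of a sparse vector in $\R^d$ by machines that each hold $n$ noisy samples of it. For Gaussian noise and a signal-to-noise ratio (SNR) $r<1$, Amiraz, Krauthgamer and Nadler showed that about $d^{(1-\sqrt r)^2}$ bits of communication suffice. They extended this to i.i.d.\ sub-Gaussian noise when $r$ is large enough and $n=\Omega(\log^3 d)$. We determine how far their guarantee extends. If only the variance of each noise coordinate is bounded, $n\ge\log^2d$ and enough machines are available, then the optimal communication is $d^{\max\{(1-\sqrt r)^2,\,1-2r\}}$, up to polylogarithmic factors. Gaussian noise is therefore least favorable exactly when $r\ge 4/9$. Below this SNR an explicit two-valued example costs polynomially more, however many machines and samples there are. We also find the optimal tradeoff between communication and the number of machines, for every $n$. If the noise coordinates are i.i.d.\ with bounded variance and $n\gg\log d$, then the optimal communication is $d^{(1-\sqrt r)^2}\exp(\Theta(\log^2d/n))$ at every $r<1$, again up to polylogarithmic factors. Our upper bounds are attained by one-shot algorithms that do not know the noise distribution. Our lower bounds hold for fully interactive protocols that know it.
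\end{abstract}

\section{Introduction}

When high-dimensional data are spread over many machines, sending even one bit per coordinate may be too expensive. If the parameter of interest is sparse, then the answer itself has a short description, and one may hope to communicate far fewer bits than the dimension $d$. For weak signals this is impossible \citep{shamir2014,braverman2016,han2018}.

\citet{akn2022} showed that it is possible for moderately strong signals. In their model each machine observes a sparse vector in Gaussian noise, and the SNR $r$ is scaled so that a single machine can find the support only if $r\ge1$. Every machine reports its largest coordinates and a fusion center counts votes. With $O(\log d)$ machines this takes about $d^{1-r}$ bits. With more machines the \emph{total} communication falls, until it reaches about $d^{(1-\sqrt r)^2}$ bits.

The second saving depends on the noise in an unusual way. Among many machines there are a few where the noise happens to push a support coordinate far above its mean, and the votes of these machines identify the support. The algorithm thus needs a lower bound on the tail of the noise as well as an upper bound. It is not clear which distributions allow such a saving. \citet[Theorem 3]{akn2022} obtain it for i.i.d.\ sub-Gaussian noise, provided that each machine has $n=\Omega(\log^3d)$ samples and that $r$ exceeds a constant determined by the variance proxy. They suggest that a much larger $n$ could replace sub-Gaussianity, and they ask for tight lower bounds for signal plus noise models. This leads to the following question: for which noise distributions and sample sizes can any protocol attain the Gaussian communication cost, and what is the cost otherwise?

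We answer it in two models, for vectors with polylogarithmically many nonzero entries.

In the first model the only assumption is that each noise coordinate has mean zero and variance at most one. We characterize the optimal communication for every $n$, up to polylogarithmic factors in the number of bits and machines. For $n\ge\log^2d$ and sufficiently many machines it equals
\[
\tilde\Theta\left(d^{\max\{(1-\sqrt r)^2,\;1-2r\}}\right).
\]
There is a phase transition at $r=4/9$. Above it, one algorithm attains the Gaussian cost for every noise distribution, with arbitrary tails and arbitrary dependence between coordinates. Below it, no protocol does, even if $n$ is arbitrarily large. At $r=1/9$, for example, the Gaussian cost is $d^{4/9}$ and the worst-case cost is $d^{7/9}$.

In the second model, which contains that of \citet{akn2022}, the noise coordinates are also i.i.d. Here the term $d^{1-2r}$ disappears. For every fixed $r<1$ we obtain the Gaussian communication bound, including its power of $\log d$, from $n\ge\log^2d$ samples and without sub-Gaussianity. Conversely, a small sub-Gaussian perturbation of the Gaussian density multiplies the cost of every protocol by $\exp(\Omega(\log^2d/n))$ when $n\ge\log d$. Hence the requirement $\log^3d$ can be lowered to $\log^2 d/\log\log d$ at a polylogarithmic price, and no further.

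Two limitations should be noted. We do not determine the optimal dependence on the sparsity level when it is polynomial in $d$. Also, in the first model our proof gives large powers of $\log d$, so the result concerns exponents and not performance in moderate dimensions.

\paragraph{Paper organization.}
Section \ref{sec:model} defines the models. Section \ref{sec:var} treats arbitrary noise of bounded variance, and Section \ref{sec:iid} treats i.i.d.\ noise. Section \ref{sec:prev} compares the results with earlier ones and credits the tools we use. The proofs are in the appendix.

\paragraph{Notation.}
Logarithms are natural. The symbols $\tilde O$ and $\tilde\Theta$ suppress powers of $\log d$. We write $c,C$ for positive constants whose values may change between occurrences. For $s>0$ the R\'enyi divergence of order $1+s$ is
$D_{1+s}(F_1\|F_0)=\frac1s\log\E_{F_1}(dF_1/dF_0)^s$,
and $D_\infty(F_1\|F_0)=\log\operatorname{ess\,sup}dF_1/dF_0$.

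\section{Noise models and SNR regime}\label{sec:model}

Machine $i\in[M]$ holds samples $\mathbf x_i^\ell=\muv+\xiv_i^\ell\in\R^d$ for $\ell\in[n]$, where the $\xiv_i^\ell$ are independent copies of a noise vector $\xiv$. The support $S$ of $\muv$ has known size $K$, and
\begin{equation}\label{eq:snr}
\mu_k\ \ge\ \mu:=\sqrt{\frac{2r\log d}{n}}\qquad\text{for all }k\in S .
\end{equation}
This is the scaling of \citet{akn2022}, with $\log d$ in place of $\log(d-K)$. Throughout, $d\ge20$ and $K\le d/2$, and the parameters $d,n,K,M,r$ are known to all parties. We consider two classes of instances.
\begin{itemize}
\item The class $\cV$ consists of all instances with $\E\xi_j=0$ and $\E\xi_j^2\le1$ for every $j\in[d]$.
\item The class $\cI\subset\cV$ consists of those in which $\xi_1,\dots,\xi_d$ are also i.i.d.
\end{itemize}

Our lower bounds apply to blackboard protocols. In each step, the bits written so far and the public coins determine which party writes the next bit, or that the protocol stops and outputs $\hat S$. Everyone sees every bit, private coins are allowed, and the number of rounds is unlimited. Protocols in a star topology are a special case. Let $B_{\cV}(M)$ be the infimum of the worst-case expected number of bits, over protocols with $\Pr[\hat S=S]\ge0.9$ on all instances in $\cV$. Define $B_{\cI}(M)$ in the same way.

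The benchmark is the Gaussian case with fixed $0<r<1$, polylogarithmic $K$, and $M=d^m$ machines. By \citet[Theorems 2.B and 2.C]{akn2022}, $\tilde O(d^{\beta(r,m)})$ bits then suffice, where
\begin{equation}\label{eq:beta}
\beta(r,m)=\begin{cases}1-r-2\sqrt{rm},& m\le(1-\sqrt r)^2,\\[2pt] (1-\sqrt r)^2,& m\ge(1-\sqrt r)^2.\end{cases}
\end{equation}
Lemma \ref{lem:planted} in the appendix, applied to two Gaussians, confirms that this benchmark cannot be lowered.

\section{Support recovery under a variance bound}\label{sec:var}

We first describe two examples, in each of which the data take only two values, and derive a lower bound from them. We then give a one-shot algorithm showing that all of $\cV$ is essentially no harder than the harder of these examples. The proofs appear in Appendices \ref{app:1A}--\ref{app:cor}.

\subsection{Two hard distributions}

In both examples the coordinates are independent. Coordinates outside $S$ follow a law with mean $0$, and those in $S$ follow a law with mean $\mu$.

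The \emph{symmetric pair} $(P_0,P_1)$ is supported on $\{\omega,-1/\omega\}$, where $\omega>1$ solves $\omega-1/\omega=\mu$. It is given by
\[
P_0(\omega)=\frac1{1+\omega^2},\qquad P_1(\omega)=\frac{\omega^2}{1+\omega^2}.
\]
Both laws have variance one, and their R\'enyi divergence is
\begin{equation}\label{eq:D}
D(s):=D_{1+s}(P_1\|P_0)=\frac1s\log\frac{\omega^{2+2s}+\omega^{-2s}}{1+\omega^2}.
\end{equation}
In particular $D(1)=\log(1+\mu^2)$. For large $n$ this pair behaves like Gaussian noise.

The \emph{one-sided pair} $(P_0',P_1')$ is given by
\[
P_0'(\mu)=\frac1{1+\mu^2},\qquad P_0'(-1/\mu)=\frac{\mu^2}{1+\mu^2},\qquad P_1'(\mu)=1 .
\]
Its variances are one and zero. A coordinate outside $S$ differs from one in $S$ only through rare negative outliers. At a given machine it shows no outlier with probability $(1+\mu^2)^{-n}\ge d^{-2r}$. Each machine is thus left with a list of about $d^{1-2r}$ or more candidates that look identical to it, and no machine is luckier than the others.

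To state the bound, define for $N\ge1$
\begin{equation}\label{eq:Gamma}
\Gamma(N)=\min\left\{(1+\mu^2)^n,\ \inf_{0<s\le1}N^{1/s}e^{nD(s)}\right\}.
\end{equation}
As we shall see, this is the factor by which $N$ machines can reduce the communication below $d$. Since contacting $N$ machines already costs $N$ bits, we also define
\begin{equation}\label{eq:Psi}
\Psi(M)=\min_{1\le N\le M}\max\left\{N,\frac{d}{\Gamma(N)}\right\}.
\end{equation}

\begin{thm}{1.A}\label{thm:1A}
There is a universal constant $c>0$ such that for all $d,n,K,M$ and $r>0$,
\[
B_{\cV}(M)\ \ge\ c\,\Psi(100M)\ \ge\ c\,d^{1-2r}.
\]
This holds even for protocols that are required to succeed only on the two examples above, and are told which of them is used.
\end{thm}

\subsection{Betting Algorithm}

Thresholding the sample mean does not match Theorem \ref{thm:1A}. Suppose that a support coordinate is noiseless and the others are Gaussian. The threshold then cannot exceed $\mu$, so every machine sends about $d^{1-r}$ indices. To do better, a machine must take into account the spread of its samples in addition to their mean.

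We do so with quadratic bets against the hypothesis $\mu_j=0$. Let
\[
\cQ=\left\{q(x)=1+ax+b(x^2-1)\ :\ q\ge0\text{ on }\R,\ \ b\le4\mu^2\right\}.
\]
Nonnegativity means that $0\le b\le1$ and $a^2\le4b(1-b)$, so $\cQ$ is a compact convex subset of the $(a,b)$ plane. If $j\notin S$, then $\E q(x^\ell_{i,j})\le1$ for every $q\in\cQ$. We keep the bets away from zero and average over them, setting
\begin{equation}\label{eq:T}
\bar q(x)=q(x)+\frac{1+x^2}{n},\qquad T_{i,j}=\int_{\cQ}\ \prod_{\ell=1}^n\bar q(x_{i,j}^\ell)\,dq ,
\end{equation}
where $dq$ is the uniform probability measure on $\cQ$. Algorithm \ref{alg:bet} reports each index with probability proportional to $T_{i,j}$, capped at one. The randomization lets a single rule serve both when a few machines have strong evidence and when all machines have moderate evidence.

\begin{algorithm}[ht]
\caption{Betting}\label{alg:bet}
\textbf{Parameters:} number of contacted machines $M_c$, level $\tau$.\\[3pt]
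\textbf{At each machine $i=1,\dots,M_c$:} for each $j\in[d]$, compute $T_{i,j}$ by Eq.\ \eqref{eq:T} and send $j$ to the center with probability $\min\{1,T_{i,j}/\tau\}$.\\[3pt]
\textbf{At the fusion center:} output the $K$ indices that were sent most often.
\end{algorithm}

Let $H=2+n\mu^2=2+2r\log d$, which is $O(\log d)$ for bounded $r$.

\begin{thm}{1.B}\label{thm:1B}
There is a universal constant $C$ with the following property. Let $N\ge1$ satisfy $\Gamma(N)\ge H^C$ and $M\ge H^CN\log d$. Then Algorithm \ref{alg:bet}, with $\tau=N\Gamma(N)$ and a suitable $M_c\le M$, recovers the support of every instance in $\cV$ with probability at least $1-1/d$. Its expected communication is at most
\[
H^C\left(KN+\frac{d}{\Gamma(N)}\right)\log^2d .
\]
\end{thm}

Take $N$ to be the minimizer in Eq.\ \eqref{eq:Psi}. Whenever $\Psi(M)\le d/H^C$, the theorem shows that $\lceil H^CM\log d\rceil$ machines and $2KH^C\Psi(M)\log^2d$ bits suffice. Thus, for bounded $r$ and polylogarithmic $K$, the function $\Psi$ describes the optimal tradeoff in the sublinear regime for every $n$, up to polylogarithmic factors in both resources. For large $n$ it has a simple form.

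\begin{corollary}\label{cor:exp}
Fix $0<r<1$ and $m>0$. Let $M=\lceil d^m\rceil$, let $K$ be at most polylogarithmic in $d$, and let $d\to\infty$. If $n\ge\log^2d$, then
\[
B_{\cV}(M)=\tilde\Theta\left(d^{\max\{\beta(r,m),\,1-2r\}}\right).
\]
If only $n/\log d\to\infty$, then the same holds up to a factor $d^{o(1)}$.
\end{corollary}

The inequality $\beta(r,m)\ge1-2r$ holds exactly when $m\le r/4$ or $r\ge4/9$. For $r\ge4/9$, the whole Gaussian tradeoff curve is therefore valid under a variance bound alone. For $r<4/9$, additional machines reduce the worst-case communication at the Gaussian rate until $M=d^{r/4}$, and from there on they do not improve the exponent. In both cases, interaction saves at most a polylogarithmic factor.

\begin{remark}
The proof of Theorem \ref{thm:1B} analyzes each machine separately. The theorem therefore remains true if the machines have different noise distributions and different mean vectors, provided that these vectors have a common support and satisfy Eq.\ \eqref{eq:snr}.
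\end{remark}

\section{Support recovery under i.i.d.\ noise}\label{sec:iid}

In the one-sided pair, the noise on the support is distributed differently from the noise outside it. This cannot happen in $\cI$, where the only obstacle turns out to be a small sample size. The proofs for this section appear in Appendices \ref{app:2A} and \ref{app:2B}. Recall that $\xi$ is sub-Gaussian with variance proxy $\sigma^2$ if $\E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all real $t$.

\begin{thm}{2.A}\label{thm:2A}
Fix $0<r<1$ and $0<\lambda<1$. There is $c=c(r,\lambda)>0$ such that for all $d$ and $n$, some distribution with mean zero, variance one and variance proxy $\lambda^{-2}$ has the following property. If the noise coordinates are i.i.d.\ from it, then for any $M$ and $K$, every protocol that recovers each support with probability at least $0.9$ has worst-case expected communication at least
\[
c\,d^{(1-\sqrt r)^2}\exp\left(\frac{c\log^2d}{n+\log d}\right).
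\]
\end{thm}

In particular, for $n=O(\log d)$ the Gaussian exponent is unattainable, even when the variance proxy is arbitrarily close to the variance.

For the upper bound we modify the Top-$K$ algorithm of \citet{akn2022}. Let $\alpha=1/\sqrt r$, let $A=A(r)$ be a sufficiently large constant, and define the bounded increasing score
\begin{equation}\label{eq:g}
g(y)=\alpha z-\frac{\alpha(2\alpha-1)}{6}\,z^2,\qquad\text{where } z=\frac{y}{\sqrt{1+Ay^2}} .
\end{equation}
Boundedness protects against heavy tails, and the quadratic term protects against skewness. Informally, skewness changes the relevant log tail probabilities of the sample mean by order $n\mu^3$, which is bounded only when $n=\Omega(\log^3d)$. The quadratic term cancels this effect and leaves an error of order $n\mu^4=4r^2\log^2d/n$.

\begin{algorithm}[ht]
\caption{Scored Top-$K$}\label{alg:top}
\textbf{Parameter:} number of contacted machines $M_c$.\\[3pt]
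\textbf{At each machine $i=1,\dots,M_c$:} draw independent standard exponential variables $\zeta_{i,1},\dots,\zeta_{i,d}$, compute $W_{i,j}=\zeta_{i,j}+\sum_{\ell=1}^ng(\mu x_{i,j}^\ell)$, and send the $K$ indices with the largest $W_{i,j}$.\\[3pt]
\textbf{At the fusion center:} output the $K$ indices that were sent most often.
\end{algorithm}

\begin{thm}{2.B}\label{thm:2B}
Fix $0<r<1$. There is $C=C(r)$ such that the following holds whenever $d\ge C$, $n\ge C\log d$ and $K\le d^{r/2}$. For some
\[
M_c\le C\,d^{(1-\sqrt r)^2}e^{C\log^2d/n}\log^{1.5}d ,
\]
Algorithm \ref{alg:top} recovers the support of every instance in $\cI$ with probability at least $1-1/d$, using $O(KM_c\log d)$ bits.
\end{thm}

For $n\ge\log^2d$ the cost is $O(Kd^{(1-\sqrt r)^2}\log^{2.5}d)$, which is the bound of \citet[Theorem 2.C]{akn2022} for Gaussian noise. Combining Theorems \ref{thm:2A} and \ref{thm:2B} gives the exact order of the required sample size.

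\begin{corollary}\label{cor:iid}
Fix $0<r<1$, let $K$ be at most polylogarithmic in $d$, and let $d\to\infty$. Then $\inf_MB_{\cI}(M)=\tilde O(d^{(1-\sqrt r)^2})$ if and only if $n=\Omega(\log^2d/\log\log d)$.
\end{corollary}

\section{Relation to previous works}\label{sec:prev}

\subsection{Upper bounds with sublinear communication}
The closest result is Theorem 3 of \citet{akn2022}. It assumes i.i.d.\ noise of unit variance and variance proxy $\lambda^{-2}$, and for fixed $r$ it requires $(1-\sqrt r)^2=O(\lambda^2)$ and $n=\Omega(\log^3d)$. Theorem \ref{thm:2B} removes the tail assumption and the restriction on $r$, and Corollary \ref{cor:iid} identifies the weakest possible condition on $n$. The voting step in both of our algorithms is theirs. Related voting schemes for sparse regression were analyzed by \citet{akn2022omp} and \citet{fonseca2023}. We are not aware of an earlier sublinear guarantee that attains the optimal exponent on $\cV$.

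\subsection{Lower bounds in distributed settings}
The bounds of \citet{braverman2016}, \citet{han2018} and \citet{acharya2022} concern the minimax $\ell_2$ risk, and their hard instances have weak signals. For support recovery, \citet[Section 5.2]{akn2022} deduce from \citet{shamir2014} that sequential protocols need linear communication when $r=O(1/\log^2d)$ and $n$ is of order $d\log d$. After rescaling, that example belongs to $\cV$. Theorem \ref{thm:1A} gives a linear lower bound on $\cV$ for all $r=O(1/\log d)$, for every $n$ and for fully interactive protocols. It also gives tight polynomial bounds at constant SNR. Together with Theorem \ref{thm:2B}, it shows that the distinction they draw between general distributions and signal plus i.i.d.\ noise amounts to a polynomial factor in communication when $r<4/9$.

Our Lemma \ref{lem:planted} is a short deduction from the distributed data processing inequality of \citet{braverman2016}, using truncation of the likelihood ratio and a direct sum. These steps appear in their work, and \citet{garg2026} use them for memory lower bounds. What we add is the identification of the hardest distributions, and algorithms that prove that nothing is harder.

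\subsection{Testing under moment constraints}
\citet{nishiyama2021} proved that for given means and variances, two-point laws minimize the R\'enyi divergences of order at most two. He also showed, using a nearly degenerate law, that this fails above order two. Our two pairs reflect this dichotomy, and Lemma \ref{lem:cert} is a dual form of his inequality for orders in $(1,2]$. Two-point least favorable pairs also appear in centralized heavy-tailed mean estimation \citep{vanparys2026}. These works do not consider communication. Our analysis further requires one statistic whose \emph{small} probability of being large is bounded from below under every alternative.

Betting statistics for moment constraints appear in \citet{agrawal2021} and \citet{fan2023}, and their relation to R\'enyi divergence in \citet{larsson2025} and \citet{forre2026}. The uniform mixture in Eq.\ \eqref{eq:T} follows \citet{cover1991}, and we analyze it with the shrinking argument of \citet{blum1999}. Reporting with probability $\min\{1,T/\tau\}$ corresponds to the randomized Markov inequality of \citet{ramdas2023}. Damping heavy tails by a score function follows \citet{catoni2012}, and trigonometric perturbations of the Gaussian density were used to build sub-Gaussian examples by \citet{bobkov2024}.

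\appendix
\section{Proofs}

We begin with auxiliary lemmas. The first is the voting argument of \citet{akn2022}.

\begin{lemma}\label{lem:vote}
Suppose that $M_c\ge16p^{-1}\log d$ machines act independently. Suppose that each sends every $k\in S$ with probability at least $p$, and every $j\notin S$ with probability at most $p/10$. Then with probability at least $1-1/d$, the $K$ most frequently sent indices form $S$.
\end{lemma}
\begin{proof}
Let $t=M_cp/2\ge8\log d$. By the Chernoff bounds, an index in $S$ gets at most $t$ votes with probability at most $e^{-M_cp/8}\le d^{-2}$. An index outside $S$ has at most $t/5$ votes in expectation, so it gets at least $t$ votes with probability at most $(e/5)^t\le d^{-2}$. A union bound completes the proof.
\end{proof}

The next lemma is a reverse Chernoff bound, proved by the tilting method of \citet{bahadur1960}.

\begin{lemma}\label{lem:rev}
Let $Y=Y_1+\dots+Y_n$ be a sum of i.i.d.\ variables with $|Y_\ell|\le\Lambda$, where $\Lambda\ge1$. For every real $t$,
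\[
\E\min\{1,e^{Y-t}\}\ \ge\ \frac{e^{-21\Lambda}}{2\sqrt{1+\Var Y}}\ \min_{0\le\kappa\le1}\E e^{\kappa(Y-t)} .
\]
\end{lemma}
\begin{proof}
Let $\kappa$ attain the minimum, and let $\Pr_\kappa$ have density proportional to $e^{\kappa Y}$. Then
\[
\E\min\{1,e^{Y-t}\}=\E e^{\kappa(Y-t)}\cdot\E_\kappa\chi(Y-t),\qquad \chi(u)=\min\{e^{-\kappa u},e^{(1-\kappa)u}\}.
\]
Let $t'=\E_\kappa Y$. The derivative of $\log\E e^{\kappa(Y-t)}$ in $\kappa$ is $t'-t$. Hence $t'=t$ if $0<\kappa<1$. If $\kappa=0$, then $t'\ge t$ and $\chi$ is nondecreasing. If $\kappa=1$, then $t'\le t$ and $\chi$ is nonincreasing. In all cases $\chi(Y-t)\ge\chi(Y-t')\ge e^{-|Y-t'|}$.

Under $\Pr_\kappa$ the summands are still i.i.d., and the law of each has density at most $e^{2\Lambda}$ with respect to its original law. So $\sigma^2:=\Var_\kappa Y\le e^{2\Lambda}\Var Y$. If $\sigma\le10\Lambda$, then Chebyshev's inequality gives $\Pr_\kappa[|Y-t'|\le20\Lambda]\ge3/4$. Otherwise we use the Berry--Esseen theorem, whose error is at most $2\Lambda/\sigma$ here. The standard normal distribution function satisfies $2\Phi(u)-1\ge0.45u$ on $[0,2]$, so the same probability is at least $(9-4)\Lambda/\sigma\ge e^{-\Lambda}/\sqrt{\Var Y}$. On this event $\chi(Y-t)\ge e^{-20\Lambda}$, which proves the lemma.
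\end{proof}

For the lower bounds we use the following known inequality. The original statement includes a strong data processing constant, which we bound by one. The squared Hellinger distance $h^2$ is normalized to lie in $[0,1]$.

\begin{lemma}[{\citealp[Theorem 3.1]{braverman2016}}]\label{lem:dpi}
Let $G_0,G_1$ be distributions with $G_1\le\Lambda G_0$. For $v\in\{0,1\}$, let $\Pi_v$ be the law of the transcript $\Pi$ of a private-coin blackboard protocol when the inputs $X=(X_1,X_2,\dots)$ of the machines are i.i.d.\ from $G_v$. Then
$h^2(\Pi_0,\Pi_1)\le C(\Lambda+1)\,I(X;\Pi)$,
where $C$ is universal and the mutual information is computed under $v=0$.
\end{lemma}

\begin{lemma}\label{lem:planted}
Let $F_0,F_1$ be laws on $\R$. Consider instances with independent coordinates, distributed as $F_1$ on $S$ and as $F_0$ elsewhere. Suppose that for every $S$ of size $K$, a protocol outputs $S$ with probability at least $0.9$ and uses at most $B$ bits in expectation. Let $N=100\min\{M,B\}$. Then $N\ge1$, and for a universal $c>0$ and all $0<s\le\infty$,
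\[
B\ \ge\ c\,d\,N^{-1/s}\exp\left(-nD_{1+s}(F_1\|F_0)\right).
\]
\end{lemma}
\begin{proof}
Let $d'=d-K+1$, so $d'\ge d/2\ge10$. Let $S$ consist of the last $K-1$ indices and a uniformly random $J\in[d']$. Stop the protocol if it tries to write more than $10B$ bits. By Markov's inequality it still finds $J$ with probability at least $0.8$. Fix all coins so that this remains true.

At most $N_0=\min\{M,\lfloor10B\rfloor\}$ machines speak in any run. We have $N_0\ge1$, since otherwise the success probability would be at most $1/d'$. Hence $N\ge10N_0\ge10$. Whenever the protocol calls on a machine for the first time, substitute the lowest-numbered unused machine. The data are i.i.d.\ across machines, so this does not change the law of the transcript. We may thus assume that there are only $N_0$ machines.

Assume that the divergence is finite, as otherwise there is nothing to prove. Let $L=dF_1^n/dF_0^n$ and $\Lambda=N^{1/s}\exp(nD_{1+s}(F_1\|F_0))\ge1$. Markov's inequality for $L^s$ gives $F_1^n(L>\Lambda)\le1/N$, and for $s=\infty$ this probability is zero. Let $G_0=F_0^n$, and let $G_1$ be $F_1^n$ conditioned on $L\le\Lambda$. Then $G_1\le2\Lambda G_0$. Replacing $F_1^n$ by $G_1$ in coordinate $J$ of all machines changes the law of the data by at most $N_0/N\le0.1$ in total variation. The success probability remains at least $0.7$.

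Let $\Pi_j$ be the resulting law of the transcript given $J=j$. Let $\Pi_0$ be its law when all of the first $d'$ coordinates follow $G_0$. Under $\Pi_0$, the probabilities of the outputs $j=1,\dots,d'$ have average at most $1/d'\le0.1$. So the total variation distance between $\Pi_j$ and $\Pi_0$ is at least $0.6$ on average over $j$. Total variation is at most $\sqrt2\,h$, and therefore $\sum_jh^2(\Pi_0,\Pi_j)\ge0.18\,d'$.

Let $X^{(j)}$ denote the data of all machines in coordinate $j$. Apply Lemma \ref{lem:dpi} to $X^{(j)}$, regarding the other coordinates as private coins. Under the distribution defining $\Pi_0$ the $X^{(j)}$ are independent, and the transcript takes at most $2^{10B}$ values. Hence
\[
0.18\,d'\le C\Lambda\sum_{j\le d'}I(X^{(j)};\Pi)\le C\Lambda\,I(X^{(1)},\dots,X^{(d')};\Pi)\le10\,C\Lambda B.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:1A}}\label{app:1A}
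Consider a protocol with worst-case expected communication $B$, and let $N=100\min\{M,B\}$. Apply Lemma \ref{lem:planted} to the symmetric pair with each $s\in(0,1]$. Apply it also to the one-sided pair with $s=\infty$, where $D_\infty(P_1'\|P_0')=\log(1+\mu^2)$. Together these give $B\ge cd/\Gamma(N)$. Moreover $B\ge N/100$ and $1\le N\le100M$, so $B\ge c'\Psi(100M)$. Finally, $\Gamma(N)\le e^{n\mu^2}=d^{2r}$ for every $N$. \qed

\subsection{Proof of Theorem \ref{thm:1B}}\label{app:1B}
All constants in this subsection are universal. Since $|a|\le2\sqrt{b(1-b)}$, every nonnegative $q(x)=1+ax+b(x^2-1)$ satisfies
\begin{equation}\label{eq:sqrt}
\left|\sqrt{q(x)}-\sqrt{1-b}\right|\le\sqrt b\,|x| .
\end{equation}
The main step is to construct, for each $s$, one bet that does well against every alternative.

\begin{lemma}\label{lem:cert}
Let $0<s\le1$ and $\kappa=s/(1+s)$. There is $q\in\cQ$ such that $\E\,q(y)^\kappa\ge e^{\kappa D(s)}$ for every random variable $y$ with mean $\mu$ and variance at most one.
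\end{lemma}
\begin{proof}
For $s=1$ take $q(x)=(1+\mu x)^2/(1+\mu^2)$. Then $q\in\cQ$ and $\E\sqrt{q(y)}\ge\sqrt{1+\mu^2}$, as required.

Now let $s<1$. For $L\ge0$ we have the standard formula $L^{1+s}=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{L^2}{L+t}\,t^{s-1}dt$. The first-order Taylor remainder of $L^2/(L+t)$ at $L=1$ is $\frac{t^2(L-1)^2}{(1+t)^2(L+t)}$. Substituting $w=1/(1+t)$ gives
\begin{equation}\label{eq:rep}
L^{1+s}=(1+s)L-s+\int_0^1\frac{(L-1)^2}{1-w+wL}\,\nu(dw),
\end{equation}
where $\nu(dw)=\frac{\sin\pi s}{\pi}w^{-s}(1-w)^{1+s}dw$ is a finite positive measure. For every real $z$,
\begin{equation}\label{eq:square}
\frac{(L-1)^2}{1-w+wL}\ \ge\ 2(L-1)z-(1-w+wL)z^2,
\end{equation}
with equality when $z=(L-1)/(1-w+wL)$.

The likelihood ratio $dP_1/dP_0$ equals $\omega^2$ at $x=\omega$ and $\omega^{-2}$ at $x=-1/\omega$. Let $z_w(x)$ be the affine function of $x$ that gives equality in \eqref{eq:square} at both of these pairs $(x,L)$. It is nonconstant, and its coefficients are bounded in $w$. Define the quadratic polynomials
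\[
q_0=s+\int\left(2z_w+(1-w)z_w^2\right)\nu(dw),\qquad q_1=1+s+\int\left(2z_w-wz_w^2\right)\nu(dw).
\]
Then $q_0$ is strictly convex and $q_1$ is concave. By \eqref{eq:rep} and \eqref{eq:square},
\begin{equation}\label{eq:dual}
L^{1+s}\ge L\,q_1(x)-q_0(x)\qquad\text{for all }x\in\R\text{ and }L\ge0,
\end{equation}
with equality at the two pairs above.

Taking $L=0$ shows that $q_0\ge0$. By strict convexity $q_0$ has at most one zero, so $v_0:=\E_{P_0}q_0>0$. Let $v_1=\E_{P_1}q_1$. Integrating the equality cases of \eqref{eq:dual} against $P_0$ gives $v_1-v_0=e^{sD(s)}$. Dividing \eqref{eq:dual} by $L$ gives $q_1\le L^s+q_0/L$, and minimizing over $L>0$ yields $q_1\le(1+s)(q_0/s)^\kappa$.

Since $q_1$ is a concave quadratic, and $y$ has the same mean as $P_1$ and no larger variance, $\E q_1(y)\ge v_1$. Put $q=q_0/v_0$. By the weighted AM--GM inequality,
\[
\E\,q(y)^\kappa\ge\Big(\frac s{v_0}\Big)^{\kappa}\frac{e^{sD(s)}+v_0}{1+s}
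=\Big(\frac s{v_0}\Big)^{\kappa}\Big[(1-\kappa)e^{sD(s)}+\kappa\frac{v_0}{s}\Big]
\ge e^{(1-\kappa)sD(s)}=e^{\kappa D(s)} .
\]

It remains to check that $q\in\cQ$. It is nonnegative and $\E_{P_0}q=1$, so it has the form $1+ax+b(x^2-1)$. The last display with $y\equiv\mu$ gives $q(\mu)\ge1$. By \eqref{eq:sqrt}, $1\le\sqrt{1-b}+\mu\sqrt b\le1-b/2+\mu\sqrt b$. Hence $b\le4\mu^2$.
\end{proof}

We record two bounds that hold for all $q\in\cQ$ and $x\in\R$:
\begin{equation}\label{eq:reg}
\bar q(x)\ge\frac1{8H},\qquad \bar q'(x)^2\le\frac{16H}{n}\,\bar q(x).
\end{equation}
For the first, \eqref{eq:sqrt} gives $1\le\sqrt{1-b}+\sqrt b\le\sqrt{q(x)}+2\mu+2\mu|x|$. By Cauchy--Schwarz, $1\le(1+8n\mu^2)\bar q(x)$. For the second, a nonnegative quadratic with leading coefficient $\bar b$ satisfies $(\bar q')^2\le4\bar b\,\bar q$, and here $\bar b=b+1/n\le4H/n$.

Fix a machine $i$ and an index $k\in S$. Let $x$ be distributed as $x_{i,k}^1$, so it has mean $\mu_k\ge\mu$ and variance at most one. Set $R=(32H^2)^2$ and $\tilde q=\min\{\bar q,R\}$, and define
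\[
\mathcal L(q,\kappa)=n\log\E\,\tilde q(x)^\kappa-\kappa\log\tau,\qquad q\in\cQ,\quad 0\le\kappa\le1 .
\]
This function is continuous, concave in $q$ and convex in $\kappa$. In Steps 1--3 we use it to bound from below the probability that $k$ is sent.

\paragraph{Step 1: one bet is good for all $\kappa$.}
Let $0<\kappa\le1/2$, let $s=\kappa/(1-\kappa)$, and take $q$ from Lemma \ref{lem:cert}. Let $\gamma=\mu/\mu_k\le1$. The variable $y=\gamma x$ has mean $\mu$ and variance at most one. By \eqref{eq:sqrt}, $\sqrt{q(y)}\le1+2\mu|y|$. On the event $q(y)>R$ this implies $\sqrt{q(y)}\le4\mu|y|$, and so $q(y)^\kappa\le q(y)/\sqrt R\le16\mu^2y^2/\sqrt R$. Therefore
\[
\E\min\{q(y),R\}^\kappa\ \ge\ e^{\kappa D(s)}-\frac{16\mu^2(1+\mu^2)}{32H^2}\ \ge\ e^{\kappa D(s)}\Big(1-\frac1{2n}\Big).
\]
The polynomial $q_\kappa(x)=1+a\gamma x+b\gamma^2(x^2-1)$ is at least $q(\gamma x)$ everywhere, so it belongs to $\cQ$. Since $(1-\frac1{2n})^n\ge\frac12$, we obtain
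\begin{equation}\label{eq:moment}
n\log\E\,\tilde q_\kappa(x)^\kappa\ge\kappa nD(s)-\log2 .
\end{equation}
By \eqref{eq:Gamma}, $\log\tau\le(1+1/s)\log N+nD(s)$, and $1+1/s=1/\kappa$. Thus $\mathcal L(q_\kappa,\kappa)\ge-\log(2N)$.

For $1/2<\kappa\le1$, Jensen's inequality and \eqref{eq:moment} give
$n\log\E\,\tilde q_{1/2}(x)^\kappa\ge\kappa n\log(1+\mu^2)-\log4$.
By \eqref{eq:Gamma}, $\log\tau\le\log N+n\log(1+\mu^2)$. Thus $\mathcal L(q_{1/2},\kappa)\ge-\log(4N)$. Also $\mathcal L(q,0)=0$. By the minimax theorem there is $q^*\in\cQ$ such that
\begin{equation}\label{eq:star}
\mathcal L(q^*,\kappa)\ge-\log(4N)\qquad\text{for all }0\le\kappa\le1 .
\end{equation}

\paragraph{Step 2: many bets are good.}
Let $\cQ_+$ be the half of $\cQ$ where $a\ge0$. Let $q\in\cQ_+$ and $\psi=1/\bar q$. By \eqref{eq:reg}, $\psi''\le2(\bar q')^2/\bar q^3\le CH^3/n$. Also $\bar q(\mu_k)\ge1-b$, so $\psi(\mu_k)-1\le8Hb\le32H^2/n$. A Taylor expansion about $\mu_k$ now gives $\E\psi(x)\le1+CH^3/n$. Since $\log R\ge1$, we have $\log\tilde q\ge1-\psi$. By Jensen's inequality and $0\le\log\tau\le\log N+H$,
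\begin{equation}\label{eq:crude}
\mathcal L(q,\kappa)\ge\kappa n\,\E\log\tilde q(x)-\kappa\log\tau\ge-\log N-CH^3 .
\end{equation}
Let $\cQ'=(1-H^{-3})q^*+H^{-3}\cQ_+$. This subset of $\cQ$ has measure $H^{-6}/2$. By concavity, \eqref{eq:star} and \eqref{eq:crude}, every $q\in\cQ'$ satisfies $\min_\kappa\mathcal L(q,\kappa)\ge-\log N-C$.

\paragraph{Step 3: support indices.}
For $q\in\cQ'$, apply Lemma \ref{lem:rev} with $Y_\ell=\log\tilde q(x_{i,k}^\ell)$, $t=\log\tau$ and $\Lambda=\log R$. By \eqref{eq:reg}, $|Y_\ell|\le\Lambda$, and the squared Lipschitz constant of $\log\tilde q$ is at most $128H^2/n$. Hence $\Var Y\le128H^2$. Since $\bar q\ge\tilde q$ and $H\ge2$, the lemma gives
\[
\E\min\Big\{1,\frac1\tau\prod_{\ell}\bar q(x_{i,k}^\ell)\Big\}\ge\frac{H^{-C}}N .
\]
The function $\min\{1,\cdot\}$ is concave, so $\E\min\{1,T_{i,k}/\tau\}$ is at least the integral of the left-hand side over $\cQ'$. Thus $k$ is sent with probability at least $p:=H^{-C_1}/N$, for a universal $C_1$.

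\paragraph{Step 4: other indices and total cost.}
For $j\notin S$ we have $\E\bar q(x_{i,j}^\ell)\le1+2/n$, and so $\E T_{i,j}\le e^2$. Hence $j$ is sent with probability at most $e^2/(N\Gamma(N))$. This is at most $p/10$ if the constant in the theorem is large enough. Lemma \ref{lem:vote} with $M_c=\lceil16H^{C_1}N\log d\rceil$ gives the success probability. Charging $O(\log d)$ bits per index and per contacted machine, the expected communication is
$O\big(M_c(K+e^2d/\tau)\log d\big)$,
which is within the stated bound. \qed

\subsection{Proof of Corollary \ref{cor:exp}}\label{app:cor}
In both cases $\mu\to0$. Write $\omega=e^t$, so that $\mu=2\sinh t$. By \eqref{eq:D}, uniformly in $0<s\le1$,
\[
D(s)=\frac1s\log\frac{\cosh((1+2s)t)}{\cosh t}=\frac1s\int_t^{(1+2s)t}\tanh v\,dv=\frac{(1+s)\mu^2}{2}+O(\mu^4).
\]
Also $\log(1+\mu^2)=\mu^2+O(\mu^4)$. Hence, uniformly in $u\ge0$,
\[
\log\Gamma(d^u)=\min\Big\{2r,\inf_{0<s\le1}\Big(\frac us+r(1+s)\Big)\Big\}\log d+O(n\mu^4).
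\]
Values $s>1$ would contribute more than $2r$, so the infimum may be extended to all $s>0$, where it equals $r+2\sqrt{ru}$. Moreover $\min_{0\le u\le m}\max\{u,1-r-2\sqrt{ru}\}=\beta(r,m)$. It follows that, uniformly in $m\ge0$,
\[
\log\Psi(d^m)=\max\{\beta(r,m),1-2r\}\log d+O(\log^2d/n).
\]
Multiplying or dividing the number of machines by a polylogarithmic factor changes $m$ by $O(\log\log d/\log d)$. Since $\beta(r,\cdot)$ is Lipschitz near any $m>0$, this changes $d^{\beta(r,m)}$ by only a polylogarithmic factor. The lower bound now follows from Theorem \ref{thm:1A}. For the upper bound apply Theorem \ref{thm:1B} with the minimizer $N$ in $\Psi(M/(H^C\log d))$. The condition $\Gamma(N)\ge H^C$ holds for large $d$, because $\max\{\beta,1-2r\}\le1-r$. \qed

\subsection{Proof of Theorem \ref{thm:2A}}\label{app:2A}
From now on constants may depend on $r$, and in this subsection also on $\lambda$. Let $\alpha=1/\sqrt r$ and $s=\alpha-1$, so that $s/\alpha=1-\sqrt r$.

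First suppose that $n\ge\log d$, so $\mu\le\sqrt2$. Let $Z$ be standard normal with density $\phi$. For small constants $\eta,\varepsilon_0\in(0,1)$, set $\varepsilon=\varepsilon_0\mu$ and
\[
u(x)=2e^{\eta^2/2}\sin\eta x-e^{2\eta^2}\sin2\eta x,\qquad f(x)=\phi(x)\,(1+\varepsilon u(x)).
\]
The function $u$ is bounded and Lipschitz, and we take $\varepsilon_0$ small enough that $\varepsilon|u|\le1/2$. We have
\[
\rho(t):=\E\,u(Z+t)=2\sin\eta t\,(1-\cos\eta t)=\eta^3t^3+O(\eta^5|t|^5),
\]
and $\int e^{tx}f(x)\,dx=e^{t^2/2}(1+\varepsilon\rho(t))$. Since $\rho$ vanishes to third order at zero, $f$ is a probability density with mean zero and variance one. Since $|\rho(t)|\le t^2$, it has variance proxy $1+2\varepsilon$, which is at most $\lambda^{-2}$ for small $\varepsilon_0$.

Let $F_0$ and $F_1$ have densities $f(x)$ and $f(x-\mu)$. Using $\phi(x-\mu)^\alpha\phi(x)^{-s}=e^{\alpha s\mu^2/2}\phi(x-\alpha\mu)$, we get
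\[
e^{sD_\alpha(F_1\|F_0)}=e^{\alpha s\mu^2/2}\,\E\big[U^\alpha V^{-s}\big],
\]
where $U=1+\varepsilon u(Z+s\mu)$ and $V=1+\varepsilon u(Z+\alpha\mu)$. Both lie in $[1/2,3/2]$, and $|U-V|\le C\varepsilon\mu$. Expanding $V(U/V)^\alpha$ about $U=V$ gives $U^\alpha V^{-s}\le\alpha U-sV+C(U-V)^2$. Hence
\[
\E\big[U^\alpha V^{-s}\big]\le1+\varepsilon\big(\alpha\rho(s\mu)-s\rho(\alpha\mu)\big)+C\varepsilon^2\mu^2 .
\]
The expression in parentheses is $-\alpha s(\alpha+s)\eta^3\mu^3+O(\eta^5\mu^5)$. Fix $\eta$ so small that it is at most $-c\mu^3$ for all $\mu\le\sqrt2$. The right-hand side is then at most $1-(c\varepsilon_0-C\varepsilon_0^2)\mu^4$. For small $\varepsilon_0$ we conclude that $D_\alpha(F_1\|F_0)\le\alpha\mu^2/2-c\mu^4$, that is,
\[
nD_\alpha(F_1\|F_0)\le\sqrt r\log d-c\log^2d/n .
\]
Lemma \ref{lem:planted} with $N\le100B$ now gives $B^{\alpha/s}\ge c\,d^{1-\sqrt r}e^{c\log^2d/n}$. Raising this to the power $s/\alpha=1-\sqrt r$ proves the theorem for $n\ge\log d$.

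If $n<\log d$, choose an integer $k$ with $n'=kn\in[\log d,2\log d]$, and let $f$ be the density constructed for $n'$. Take as the noise the sum of $k$ independent draws from $f$, divided by $\sqrt k$. It has the same mean, variance and variance proxy as $f$. A machine with $n'$ samples can form $n$ normalized block sums, and these are samples with the new noise and the same SNR $r$. So the lower bound for $n'$ applies to $n$ as well. \qed

\subsection{Proof of Theorem \ref{thm:2B}}\label{app:2B}
Keep $\alpha=1/\sqrt r$ and $s=\alpha-1$, and let $\kappa_0=s/\alpha$. For $0\le\kappa\le1$ define
\[
\varphi_\kappa(v)=\kappa(e^v-1)-(e^{\kappa v}-1)
\]
and
\begin{equation}\label{eq:ck}
c_\kappa=\frac{(1-\kappa)s^2+\kappa}{2}=\frac{\alpha^2}2\left[\kappa(1-\kappa)+(\kappa-\kappa_0)^2\right]=\kappa\alpha-\frac{\kappa\alpha^2-s^2}{2}.
\end{equation}
The score \eqref{eq:g} is designed to satisfy the following pointwise inequality.

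\begin{lemma}\label{lem:score}
If $A=A(r)$ is large enough, then $g$ is increasing and $\varphi_\kappa(g(y))\le c_\kappa y^2$ for all $y\in\R$ and $0\le\kappa\le1$.
\end{lemma}
\begin{proof}
Take $A\ge\alpha^2$. Then $|z|\le1/\alpha\le1$ and $dg/dz=\alpha(1-(2\alpha-1)z/3)>0$, so $g$ is increasing. For bounded $v$, uniformly in $\kappa$,
\[
\varphi_\kappa(v)=\kappa(1-\kappa)\Big[\frac{v^2}2+\frac{(1+\kappa)v^3}6\Big]+O(v^4).
\]
Substituting $g=\alpha z-(1+\kappa_0)\alpha^2z^2/6$ gives
\[
\varphi_\kappa(g)=\kappa(1-\kappa)\Big[\frac{\alpha^2z^2}{2}+\frac{(\kappa-\kappa_0)\alpha^3z^3}{6}\Big]+O(z^4).
\]
By AM--GM the cubic term is at most $\frac{\alpha^2}2(\kappa-\kappa_0)^2z^2+O(z^4)$. So \eqref{eq:ck} yields $\varphi_\kappa(g)\le c_\kappa z^2+C_0z^4$, where $C_0$ depends on $r$ but not on $A$ or $\kappa$. Since $c_\kappa\ge\min\{s^2,1\}/2$, we can choose $A$ with $C_0\le Ac_\kappa$ for all $\kappa$. Finally, $z^2+Az^4\le z^2/(1-Az^2)=y^2$.
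\end{proof}

We may assume that $\mu\le1$. Let $y=\mu\xi_1$, so that $\E y=0$ and $\E y^2\le\mu^2$. The function $\psi=e^{\kappa g}$ is bounded away from zero, and it and its first three derivatives are bounded, uniformly in $\kappa$. Taylor expansion gives $\E\psi(y)=1+O(\mu^2)$ and $\E\psi'(y)=\kappa\alpha+O(\mu^2)$, and hence
\[
\E\psi(y+\mu^2)=\E\psi(y)+\kappa\alpha\mu^2+O(\mu^4).
\]
Taking logarithms, and then using Lemma \ref{lem:score} and \eqref{eq:ck},
\begin{align}
\log\E e^{\kappa g(y+\mu^2)}-\kappa\log\E e^{g(y)}
&=\kappa\alpha\mu^2-\E\varphi_\kappa(g(y))+O(\mu^4)\nonumber\\
&\ge\frac{(\kappa\alpha^2-s^2)\mu^2}{2}-C\mu^4 .\label{eq:mgf}
\end{align}

Fix a machine $i$, and let $t=n\log\E e^{g(y)}+\log(2d)$. This level depends on the unknown noise distribution and is used only in the analysis. For any $Y$ and an independent standard exponential $\zeta$, we have $\Pr[Y+\zeta>t]=\E\min\{1,e^{Y-t}\}$. Thus $\Pr[W_{i,j}>t]\le1/(2d)$ for each $j\notin S$. With probability at least $1/2$, no index outside $S$ exceeds $t$.

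Let $k\in S$. If the event just described holds and $W_{i,k}>t$, then $k$ is among the top $K$ indices. These two events are independent. Since $g$ is increasing and $\mu_k\ge\mu$, the index $k$ is sent with probability at least $\frac12\E\min\{1,e^{Y-t}\}$, where $Y$ is a sum of $n$ independent copies of $g(y+\mu^2)$.

We have $n\alpha^2\mu^2/2=\log d$ and $ns^2\mu^2/2=(1-\sqrt r)^2\log d$. So \eqref{eq:mgf} gives
\[
\E e^{\kappa(Y-t)}\ge\tfrac12\,d^{-(1-\sqrt r)^2}e^{-Cn\mu^4}\qquad\text{for all }0\le\kappa\le1 .
\]
As $g$ is bounded and Lipschitz, Lemma \ref{lem:rev} applies with $\Lambda=O(1)$ and $\Var Y=O(n\mu^2)=O(\log d)$. Hence $k$ is sent with probability at least
\[
p=\frac{c}{\sqrt{\log d}}\ d^{-(1-\sqrt r)^2}e^{-C_1\log^2d/n}.
\]
By symmetry, each $j\notin S$ is sent with probability at most $K/(d-K)\le2d^{r/2-1}$. If $n\ge(4C_1/r)\log d$, then $p\ge c\,d^{3r/4-1}/\sqrt{\log d}$, because $(1-\sqrt r)^2\le1-r$. For large $d$ we therefore have $K/(d-K)\le p/10$. Lemma \ref{lem:vote} with $M_c=\lceil16p^{-1}\log d\rceil$ completes the proof. \qed

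\end{document}
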